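\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the null controllability of three-dimensional micropolar fluids without torque}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a micropolar fluid in a smooth bounded domain of $\R^3$, controlled by a force only. For the system linearized at zero, a state can be driven to zero if and only if its angular velocity is orthogonal to the gradients of the Schiffer eigenfunctions of the domain. Two components of the force then suffice, in any time and on any set of positive measure. The number of independent conditions is finite unless the domain is a ball or a spherical shell. The nonlinear system is locally null controllable with a linear cost exactly when there is no Schiffer eigenfunction.
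\end{abstract}

\tableofcontents

\section*{Introduction}

Throughout, $\Omega$ is a bounded connected open subset of $\R^3$ with a $C^\infty$ boundary $\Gamma$, which may be disconnected, and $\nu$ is its outward normal. Given $T>0$, we put $Q:=(0,T)\times\Omega$ and $\Sigma:=(0,T)\times\Gamma$. The velocity $y$ and the angular velocity $\omega$ of a micropolar fluid (see \cite{L}) subject to a force $u$ obey
\begin{equation}\label{system}
\left\{\begin{array}{ll}
y_t-a_1\Delta y+(y\cdot\nabla)y+\nabla p=b\,\nabla\times\omega+\mathbf 1_{\cO}u,\quad \nabla\cdot y=0&\text{in }Q,\\[2pt]
\omega_t-a_2\Delta\omega-a_3\nabla(\nabla\cdot\omega)+a_4\omega+(y\cdot\nabla)\omega=b\,\nabla\times y&\text{in }Q,\\[2pt]
y=\omega=0&\text{on }\Sigma,\\[2pt]
(y,\omega)(0,\cdot)=Y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
The coefficients are real constants with $a_1,a_2>0$, $a_3\ge0$ and $b\neq0$. The control set $\cO\subset\Omega$ is measurable and has positive measure. By the \emph{linearized system} we mean \eqref{system} without the terms $(y\cdot\nabla)y$ and $(y\cdot\nabla)\omega$. We work in the spaces
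$$
H:=\{w\in L^2(\Omega)^3:\ \nabla\cdot w=0,\ w\cdot\nu=0\text{ on }\Gamma\},\qquad X:=H\times L^2(\Omega)^3,\qquad X_1:=X\cap H^1_0(\Omega)^6 .
$$

Guerrero and Cornilleau \cite{GC} studied this system, with $a_1=a_2=a_3=b=1$ and $a_4=0$, when the control is a torque in the equation of $\omega$. They proved local exact controllability to regular trajectories with zero velocity. They also made two remarks about the ball. First, it carries nontrivial trajectories with zero velocity. Second, for the same reason, the linearized system is not even approximately controllable there by a force. This suggests the question we answer: \emph{are the trajectories with zero velocity the only obstruction to null controllability by a force?}

We call \emph{Schiffer eigenfunction} a nonzero solution $z\in C^\infty(\overline\Omega)$, for some $\kappa>0$, of
\begin{equation}\label{schiffer}
\Delta z+\kappa^2z=0\ \text{ in }\Omega,\qquad \nabla z=0\ \text{ on }\Gamma .
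\end{equation}
Let $\cN$ be the closed span in $X$ of the corresponding pairs $(0,\nabla z)$. The uncontrolled trajectories with $y\equiv0$ are those which start in $\cN$ (Lemma \ref{standard}). Our results are the following.

\begin{theorem}\label{linear}
Let $T>0$ and $Y_0\in X$.
\begin{enumerate}
\item[(a)] If $Y_0\perp\cN$, some force $u=(u_1,u_2,0)\in L^2(Q)^3$ drives the linearized system from $Y_0$ to $0$ at time $T$. For each $m>1$ and $T\le1$ it can be chosen with
$$\|u\|_{L^2(Q)}\le Ce^{C/T^m}\|Y_0\|_X,$$
where $C$ is independent of $T$ and $Y_0$.
\item[(b)] If $Y_0\not\perp\cN$, no force $u\in L^2(Q)^3$ does so, even when $\cO=\Omega$.
\end{enumerate}
In particular, the linearized system can always be driven into $\cN$ at time $T$, after which the velocity stays equal to zero without control.
\end{theorem}

\begin{theorem}\label{dimension}
If $\Omega$ is a ball or a spherical shell (the region between two concentric spheres), then $\cN$ consists of the pairs $(0,\omega)$ with $\omega$ a radial field. For any other $\Omega$, $\cN$ has finite dimension.
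\end{theorem}

\begin{theorem}\label{nonlinear}
Let $T>0$, and consider strong solutions of \eqref{system}.
\begin{enumerate}
\item[(a)] If $\cN=\{0\}$, there are $\delta,C>0$ such that each $Y_0$ with $\|Y_0\|_{X_1}\le\delta$ is driven to $0$ at time $T$ by a force $u=(u_1,u_2,0)$ with $\|u\|_{L^2(Q)}\le C\|Y_0\|_{X_1}$.
\item[(b)] If $z$ is a Schiffer eigenfunction, there is $c>0$ such that, for small $\varepsilon>0$, any force driving $(0,\varepsilon\nabla z)$ to $0$ at time $T$ satisfies $\|u\|_{L^2(Q)}\ge c\sqrt\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
One has $\cN=\{0\}$ whenever $\Gamma$ is not real analytic, by the regularity theory of free boundaries (\cite{KN}, see also \cite{EFRS}). The same holds for every ellipsoid other than a ball (see \cite[Section 1.1]{CS}). On the other hand, Schiffer's conjecture has been disproved in $\R^3$ \cite{G,CS}. Hence there are convex domains for which the null controllable states have finite, nonzero codimension.
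\end{remark}

\begin{remark}
Theorem \ref{linear} may fail with a single prescribed component. Let $\Omega$ be a nonspherical ellipsoid of revolution about the $x_3$-axis. The isometries $R$ fixing each point of this axis act by $(y,\omega)\mapsto(R^{-1}y\circ R,(\det R)R^{-1}\omega\circ R)$ and commute with the free evolution. The states on which they act as $\det R$ form an infinite-dimensional space, on which $y_3=0$. A force $(0,0,u_3)$ does not affect the projection on that space.
\end{remark}

The published controllability results known to us in dimension three use a torque, either together with a force \cite{FCG} or alone \cite{GC}. For the Stokes system, two components of the force suffice \cite{CG}, at the cost $e^{C/T}$ \cite{CFS}; measurable control sets are treated in \cite{CSZ}. The additional difficulty here is that $\nabla\cdot\omega$ solves, in the linearized system, a heat equation containing neither $y$ nor $u$. It can be reached only through the boundary condition. A related effect occurs in thermoelasticity \cite{LZ}. For connected $\Gamma$, the finiteness in Theorem \ref{dimension} is due to Berenstein and Yang \cite{BY}, and planar versions are in \cite{B,EFRS}. Those theorems concern exact eigenfunctions, which is not enough for null controllability. We prove a rigidity statement for sums of waves that satisfy the boundary condition in \eqref{schiffer} only approximately. We do not reach the exponent $m=1$ in Theorem \ref{linear}, and we do not discuss the existence of the larger controls allowed by Theorem \ref{nonlinear}(b).

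Our strategy is as follows. At frequencies below $k$, the method of Lebeau and Robbiano \cite{LR} tolerates an observability constant $e^{k^\gamma}$ with $1<\gamma<2$. We use this margin to propagate smallness of the velocity to a distance from $\Gamma$ much less than a wavelength. A nearly invisible state then has a velocity which is $O(k^{-\infty})$ in all of $\overline\Omega$, and the divergence of its angular velocity almost solves \eqref{schiffer}. Two terms of a stationary phase expansion force $\Omega$ to be a ball or a shell, where symmetry concludes.

Section \ref{s1} contains these estimates, and Section \ref{s2} derives the theorems. Routine facts are collected in the appendix.

\section{Frequency estimates}\label{s1}

\subsection{Statement of the estimates}

We write $\|\cdot\|$ for $L^2$ norms, and $\mathcal P$ for the Leray projector. The constants $c,C>0$ may change from line to line, and $O(k^{-\infty})$ means $O(k^{-n})$ for every $n$. Spaces are real, and are complexified when complex coefficients occur. On $D(A):=X_1\cap H^2(\Omega)^6$ we define
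$$
A(\varphi,\psi):=\big(-a_1\mathcal P\Delta\varphi-b\,\nabla\times\psi,\ -a_2\Delta\psi-a_3\nabla(\nabla\cdot\psi)+a_4\psi-b\,\nabla\times\varphi\big).
$$
This operator is self-adjoint in $X$, bounded below, and has compact resolvent. We fix $\lambda_0$ with $A+\lambda_0\ge1$ and set $S:=(A+\lambda_0)^{1/2}$. Let $E_k$ be the span of the eigenvectors of $S$ with eigenvalue at most $k$, and
$$
\Pi(\varphi,\psi):=\varphi,\qquad B(\varphi,\psi):=(\varphi_1,\varphi_2)|_{\cO}.
$$
By Lemma \ref{standard}, $\cN$ is spanned by eigenvectors, so that functions of $S$ preserve $\cN^\perp$.

\begin{proposition}\label{low}
Let $\gamma>1$. For all large $k$ and all $U\in E_k\cap\cN^\perp$,
$$
\|U\|^2\le e^{k^\gamma}\int_0^{1/k}\|Be^{-tS^2}U\|^2\,dt .
$$
\end{proposition}

This will be deduced from the next result.

\begin{proposition}\label{rigid}
Let $\kappa$ run through a sequence tending to infinity. For each $\kappa$, consider at most $C\kappa^3$ functions $z_j\in C^\infty(\overline\Omega)$ such that $\Delta z_j+\kappa_j^2z_j=0$, with $\kappa_j\in[\kappa-1,\kappa+1]$. Assume that:
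\begin{enumerate}
\item[(H1)] $\|\sum_jm_jz_j\|_{H^n(\Omega)}\le C\kappa^n\max_j|m_j|$ for $n=0,1$ and all complex numbers $m_j$;
\item[(H2)] $\sum_j\kappa_j^ne^{it\kappa_j}\nabla z_j=O(\kappa^{-\infty})$ for $n=0,1$, uniformly on $\Gamma$ and for $|t|\le\operatorname{diam}\Omega$;
\item[(H3)] $|\int_{\Gamma_1}\sum_jz_j|\ge c$ for a fixed component $\Gamma_1$ of $\Gamma$.
\end{enumerate}
Then $\Omega$ is a ball or a spherical shell.
\end{proposition}

\subsection{Proof of Proposition \ref{low}}

We argue by contradiction. Along a sequence $k\to\infty$ there are then $U=U_k\in E_k\cap\cN^\perp$ with
\begin{equation}\label{contra}
\|U\|=1,\qquad\int_0^{1/k}\|Be^{-tS^2}U\|^2\,dt\le e^{-k^\gamma}.
\end{equation}

\subsubsection{Estimate of the velocity in $\cO$}

We first pass from the parabolic evolution to a wave evolution, in the spirit of \cite{EZ}. The entire function $F(\tau):=Be^{-\tau S^2/k}U$ satisfies $\|F\|\le e^{2k}$ for $|\tau|\le2$, and $\|F'\|\le k$ on $[0,1]$. The second bound and \eqref{contra} give $\|F\|\le e^{-ck^\gamma}$ on $[0,1]$. We apply the two-constants theorem to $\log\|F\|$ in $\{|\tau|<2\}\setminus[0,1]$. As $\gamma>1$, we get $\|F\|\le e^{-ck^\gamma}$ for $|\tau|\le1$.

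Cauchy's inequalities now yield $\|BS^{2n}U\|\le n!\,k^ne^{-ck^\gamma}$. Since $(2n)!\ge(n!)^2$, summing the cosine series gives, for large $k$,
\begin{equation}\label{local}
\|B\cos(sS)U\|\le e^{ks^2-ck^\gamma}\le e^{-ck^\gamma/2}\qquad\text{for real }|s|\le k^{(\gamma-1)/4}.
\end{equation}

\subsubsection{Estimate of the velocity up to the boundary}

The following lemma requires no boundary condition.

\begin{lemma}\label{propagation}
Let $\gamma>1$ and let $f\in C^\infty(\overline\Omega)$ be real. Assume that, for all $n\ge0$,
$$
\|\Delta^nf\|_{L^\infty(\Omega)}\le(Mk)^{2n},\qquad\|f\|_{C^n(\overline\Omega)}\le M_nk^n,\qquad\|f\|_{L^2(\cO)}\le e^{-c_0k^\gamma}.
$$
Then $\|f\|_{L^\infty(\Omega)}=O(k^{-\infty})$, with constants depending only on $\Omega,\cO,\gamma,c_0,M$ and $(M_n)$.
\end{lemma}

\begin{proof}
The function $F(x,s):=\sum_n s^{2n}(-\Delta)^nf(x)/(2n)!$ is harmonic in $\Omega\times\R$, and $|F|\le e^{Mk|s|}$. Hence $|\partial^\alpha f|\le e^{Ck}C^{|\alpha|}|\alpha|!$ on each compact subset of $\Omega$.

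We recall a result of \cite{V,AE}. Suppose that $|\partial^\alpha f|\le L|\alpha|!\,\varrho^{-|\alpha|}$ in a ball $B_{2R}$ for all $\alpha$, and that $E\subset B_{R/2}$ has positive measure. Then $\|f\|_{L^\infty(B_R)}\le CL^{1-\vartheta}\|f\|_{L^1(E)}^\vartheta$, where $C$ and $\vartheta\in(0,1)$ depend only on $\varrho$, $R$ and $|E|$. Applying this along a finite chain of balls starting at a density point of $\cO$, we get, for large $k$,
\begin{equation}\label{compact}
|f|\le e^{-ck^\gamma}\quad\text{on any fixed compact subset of }\Omega .
\end{equation}

Let $r_0$ be a radius for the interior ball condition. For $x_0\in\Gamma$, put $g(\rho):=f(x_0-\rho\nu(x_0))$. Along a diameter $\{we:-1<w<1\}$, the Poisson kernel of the unit ball of $\R^4$ is
$$(1-w^2)(1-2w\,e\cdot\eta+w^2)^{-2},\qquad\eta\in\mathbb S^3.$$
It is holomorphic in $|w|<1$ and bounded by $2(1-|w|)^{-4}$. We represent $F$ by this kernel in the ball of radius $R\le r_0$ centered at $(x_0-R\nu(x_0),0)$. Thus $g$ is holomorphic in the disc $|\rho-R|<R$, and
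$$|g(\rho)|\le2e^{MkR}(1-|\rho-R|/R)^{-4}.$$

Fix $p\in(1,\gamma)$ and set $\alpha_0:=\pi/(2p)$ and $r_1:=r_0\cos\alpha_0$. For $\rho$ in the sector $|\arg\rho|\le\alpha_0$, $0<|\rho|\le r_1$, the choice $R=|\rho|/\cos\alpha_0$ gives $|\rho-R|\le R\sin\alpha_0$. Therefore $|e^{-Ck\rho}g(\rho)|\le C$ in this sector. On the slit $[r_1/2,r_1]$ we have \eqref{compact}. The harmonic measure of the slit in the slit sector, seen from $\rho\in(0,r_1/2)$, is at least $c\rho^p$. Indeed, $\rho\mapsto\rho^p$ maps the sector onto a half-disc, where Hopf's lemma applies. Consequently
$$
|g(\rho)|\le C\exp(Ck\rho-ck^\gamma\rho^p),\qquad0<\rho\le r_1 .
$$

Take $\delta:=k^{-\sigma}$ with $1<\sigma<\gamma/p$. For $\rho\ge\delta$, both $k^\gamma\rho^p$ and $k^\gamma\rho^p/(k\rho)$ are at least $k^{\gamma-\sigma p}$. So $g=O(k^{-\infty})$ on $[\delta,r_1]$. For $0\le\rho\le\delta$ and any fixed $n$, we use
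$$
\Big|\sum_{j=0}^n(-1)^j\binom njg(\rho+j\delta)\Big|\le\delta^n\sup|g^{(n)}|\le C_nk^{-n(\sigma-1)} .
$$
The terms with $j\ge1$ have already been estimated, and $n$ is arbitrary. Hence $g=O(k^{-\infty})$ on $[0,r_1]$, uniformly in $x_0$. Together with \eqref{compact}, this proves the lemma.
\end{proof}

Let us check the first assumption of the lemma for velocities. If $A(\varphi,\psi)=\lambda(\varphi,\psi)$, the pressure is harmonic. Taking the Laplacian of the first equation and the curl of the second, we find
$$
(\lambda+a_1\Delta)\Delta\varphi=-b\,\Delta\nabla\times\psi,\qquad(\lambda-a_4+a_2\Delta)\nabla\times\psi=b\,\Delta\varphi .
$$
Therefore $\big[(\lambda-a_4+a_2\Delta)(\lambda+a_1\Delta)+b^2\Delta\big]\Delta\varphi=0$. Put $L:=k^{-2}\Delta$. For eigenvectors in $E_k$, this expresses $L^3\varphi$ as a combination of $L\varphi$ and $L^2\varphi$ with bounded coefficients. By induction,
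$$L^n\varphi=r_{n,1}(\lambda)L\varphi+r_{n,2}(\lambda)L^2\varphi,\qquad|r_{n,i}(\lambda)|\le C^n\qquad(n\ge1).$$
For $W\in E_k$ we thus have $L^n\Pi W=L\Pi r_{n,1}(A)W+L^2\Pi r_{n,2}(A)W$, and Lemma \ref{standard}(a) gives
$$\|\Delta^n\Pi W\|_{L^\infty(\Omega)}\le Ck^2(Ck)^{2n}\|W\|\qquad(n\ge0).$$

Now let $\varphi:=\Pi\cos(sS)U$. By \eqref{local}, Lemma \ref{propagation} applies to $ck^{-2}\varphi_1$ and $ck^{-2}\varphi_2$. Interpolating with Lemma \ref{standard}(a), we see that $\varphi_1,\varphi_2$ are $O(k^{-\infty})$ with all their derivatives. Since $\partial_3\varphi_3=-\partial_1\varphi_1-\partial_2\varphi_2$ and $\varphi_3=0$ on $\Gamma$, we obtain
\begin{equation}\label{global}
\|\Pi\cos(sS)U\|=O(k^{-\infty})\qquad\text{uniformly for }|s|\le k^{(\gamma-1)/4}.
\end{equation}

\subsubsection{Localization in frequency}

For $\chi\in C_c^\infty(-1,1)$ and $\sigma\ge0$, Fourier inversion and $S\ge1$ give
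$$\chi(S-\sigma)=\frac1\pi\int_\R\widehat\chi(s)e^{-is\sigma}\cos(sS)\,ds.$$
By \eqref{global} and the rapid decay of $\widehat\chi$,
\begin{equation}\label{multiplier}
\|\Pi\chi(S-\sigma)U\|=O(k^{-\infty}),
\end{equation}
uniformly for $\sigma\ge0$ and for $\chi$ in a bounded subset of $C_c^\infty(-1,1)$.

Let $\varepsilon>0$ be small; it will be fixed independently of $k$. Choose a real $\chi_0\in C_c^\infty(-\varepsilon,\varepsilon)$ whose translates by $\varepsilon\mathbb Z$ add up to $1$. There is $\sigma_k\in[0,k+1]$ such that $\|\chi_0(S-\sigma_k)U\|\ge c/k$.

We claim that $\sigma_k\to\infty$. Otherwise, along a subsequence, the projection of $U$ on a fixed eigenspace $\ker(S-\sigma_*)$ has norm at least $c/k$. This projection has the form $\chi(S-\sigma_*)U$. By Lemma \ref{standard}(b), $\Pi$ is injective on the finite-dimensional space $\ker(S-\sigma_*)\cap\cN^\perp$. This contradicts \eqref{multiplier}.

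Let $V$ be the normalization of $\chi_0(S-\sigma_k)U$. We write $V=\sum_jV_j$, where the $V_j=(\varphi^j,\psi^j)\in\cN^\perp$ are eigenvectors of $S$ with distinct eigenvalues $s_j$. For large $s$, the function
$$\mathsf k(s):=\Big(\frac{s^2-\lambda_0-a_4}{a_2+a_3}\Big)^{1/2}$$
has bounded derivatives of each positive order. We set
$$
\kappa:=\mathsf k(\sigma_k),\qquad\kappa_j:=\mathsf k(s_j),\qquad z_j:=\kappa^{-1}\nabla\cdot\psi^j,\qquad z:=\sum_jz_j .
$$
Then $\kappa\to\infty$, $\kappa\le Ck$ and $|\kappa_j-\kappa|\le C\varepsilon\le1$. The divergence of the equation for $\psi^j$ reads $\Delta z_j+\kappa_j^2z_j=0$. Lemma \ref{standard}(a) in $E_{\sigma_k+1}$ bounds the number of terms. It also gives (H1), with a constant independent of $\varepsilon$.

\subsubsection{Estimate of $\nabla\cdot\psi$ on the boundary}

For $n=0,1$ and $|t|\le\operatorname{diam}\Omega$, let $(\varphi,\psi):=\sum_j\kappa_j^ne^{it\kappa_j}V_j$ and $(\varphi',\psi'):=A(\varphi,\psi)$. Up to factors bounded by powers of $k$, both pairs are of the form $\chi(S-\sigma_k)U$ with $\chi$ in a bounded set. By \eqref{multiplier} and interpolation, $\varphi$ and $\varphi'$ are $O(k^{-\infty})$ with all their derivatives. The same then holds for $b\,\nabla\times\psi=-a_1\mathcal P\Delta\varphi-\varphi'$. Next,
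$$
(a_2+a_3)\nabla(\nabla\cdot\psi)=a_2\nabla\times\nabla\times\psi-b\,\nabla\times\varphi+a_4\psi-\psi' .
$$
Since $\psi=\psi'=0$ on $\Gamma$, this proves (H2).

Taking $n=t=0$, we also get $(AV,V)_X=(a_2+a_3)\kappa^2\|z\|^2+O(1)$, whence $\|z\|\to1$. By (H1), $\|\Delta z+\kappa^2z\|\le C\varepsilon\kappa$ and $\|z\|_{H^1}\le C\kappa$. Lemma \ref{rellich} and (H2) yield
$$1\le C\varepsilon+C\|z\|_{L^2(\Gamma)}^2+o(1),$$
with $C$ independent of $\varepsilon$. We fix $\varepsilon$ so that $C\varepsilon\le1/2$. By (H2), $z$ is constant up to $o(1)$ on each component of $\Gamma$. So (H3) holds along a subsequence.

By Proposition \ref{rigid}, $\Omega$ is a ball or a shell, which we center at $0$. Consider the average
\begin{equation}\label{average}
\cR(\varphi,\psi)(x):=\int_{SO(3)}\big(R^{-1}\varphi(Rx),R^{-1}\psi(Rx)\big)\,dR .
\end{equation}
It is the orthogonal projection of $X$ on the pairs of radial fields, and it commutes with $A$. The only radial field in $H$ is zero, so $\cR V_j\in\cN$ by Lemma \ref{standard}(b). Hence $\|\cR V_j\|^2=(\cR V_j,V_j)_X=0$. Taking the divergence, we find that $z_j$ has mean zero on each boundary sphere. This contradicts (H3) and proves Proposition \ref{low}.

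\subsection{Proof of Proposition \ref{rigid}}

Let $K$ be the Gauss curvature of $\Gamma$. For $x\in\Gamma$, we set
$$\ell(x):=\sup\{t>0:\ [x,x-t\nu(x)]\subset\overline\Omega\},\qquad\widetilde x:=x-\ell(x)\nu(x)\in\Gamma.$$
We call $x$ \emph{paired} if $\nu(\widetilde x)=-\nu(x)$. Most of the proof is devoted to the following assertion:
\begin{equation}\label{claim}
\begin{array}{c}\text{every nonempty open set }\Gamma'\subset\Gamma_1\cap\{K\ne0\}\\ \text{contains a paired point near which $K$ is constant.}\end{array}
\end{equation}

\subsubsection{Test functions concentrated near a chord}

By Sard's theorem, there is a connected open set $\Theta\subset\mathbb S^2$ with the following property. For $\theta\in\Theta$, the critical points of $x\mapsto\theta\cdot x$ on $\Gamma$ are nondegenerate and are given by finitely many smooth maps $x_l(\theta)$, with $x_1(\theta)\in\Gamma'$ and $\nu(x_1(\theta))=\theta$. The critical values $h_l(\theta):=\theta\cdot x_l(\theta)$ have spherical gradient $x_l-h_l\theta$.

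Passing to a smaller connected open set, we may assume that each $\nabla(h_l-h_1)$ vanishes either everywhere or nowhere. In the first case $x_l(\theta)=x_1(\theta)-\ell_l\theta$ for a constant $\ell_l$, and we call the index $l$ \emph{aligned}.

Fix $\theta_0\in\Theta$ and $x^0:=x_1(\theta_0)$. The open segment $(x^0,\widetilde x^0)$ contains no $x_l(\theta_0)$, because it would cross $\Gamma$ transversally there. Its endpoint $\widetilde x^0$ is one of the $x_l(\theta_0)$ exactly when $x^0$ is paired. In that case we give it the index $2$, which is aligned, and write $\ell:=\ell_2>0$.

The line $x^0+\R\theta_0$ has points outside $\overline\Omega$ arbitrarily close to each end of the segment. Hence we can choose a smooth function $\beta$ of $\theta_0\cdot x$ such that:
\begin{itemize}
\item $\beta=1$ near $[x^0,\widetilde x^0]$, and $\beta=0$ near the aligned points outside this segment;
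\item the line does not meet $\overline\Omega\cap\operatorname{supp}\nabla\beta$.
\end{itemize}
We shrink $\Theta$ around $\theta_0$, so that $\beta$ keeps these values near the aligned points and no line $x_1(\theta)+\R\theta$ meets $\overline\Omega\cap\operatorname{supp}\nabla\beta$.

For $\zeta\in C_c^\infty(\Theta)$, the function
$$v_j(x):=\int_\Theta\zeta(\theta)e^{i\kappa_j\theta\cdot(x-x_1(\theta))}\,d\theta$$
solves $\Delta v_j+\kappa_j^2v_j=0$. Its phase is stationary at $\theta$ only if $x\in x_1(\theta)+\R\theta$. Thus $v_j$ and $\nabla v_j$ are $O(\kappa^{-\infty})$ on $\overline\Omega\cap\operatorname{supp}\nabla\beta$. Green's formula for $z_j$ and $\beta v_j$ and (H1) give
$$\sum_j\int_\Gamma\beta\,(z_j\partial_\nu v_j-v_j\partial_\nu z_j)=O(\kappa^{-\infty}).$$
We insert the definition of $v_j$ and use (H2) with $t=\theta\cdot(x-x_1(\theta))$. The case $n=0$ removes the second term. The case $n=1$ lets us replace $z_j$ by the locally constant function $\overline z_j$ equal to its mean on each component of $\Gamma$. So
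\begin{equation}\label{green}
\sum_j\int_\Gamma\beta\,\overline z_j\,\partial_\nu v_j=O(\kappa^{-\infty}).
\end{equation}
From (H1) and the inequality $\|w\|_{L^2(\Gamma)}^2\le C\|w\|\|w\|_{H^1}$ we also have
\begin{equation}\label{means}
\Big|\sum_jm_j\overline z_j\Big|\le C\kappa^{1/2}\max_j|m_j|\quad\text{on }\Gamma .
\end{equation}

\subsubsection{Two terms of the stationary phase expansion}

Near $x_l(\theta)$, we write $\Gamma$ as the graph $x_l(\theta)+\xi-\Phi(\xi)\theta$, $\xi\in\theta^\perp$. Then $\theta\cdot\nu\,dS=\pm d\xi$ and $\det\Phi''(0)=K$. By stationary phase \cite[Section 7.7]{H}, the contribution of this point to $\int_\Gamma\beta\,\partial_\nu e^{i\mu\theta\cdot x}$ is $e^{i\mu h_l(\theta)}$ times an asymptotic series in $1/\mu$, with coefficients smooth in $\theta$. If $\beta=1$ near the point, this series is
$$
\epsilon_l|K|^{-1/2}\Big(1+\frac{I}{i\mu}+O(\mu^{-2})\Big).
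$$
Here $\epsilon_l$ is a constant of modulus $2\pi$ and
\begin{equation}\label{I}
I:=-\tfrac18\Phi_{ijkl}\Phi^{ij}\Phi^{kl}+\tfrac18\Phi_{ijk}\Phi_{lmn}\Phi^{ij}\Phi^{kl}\Phi^{mn}+\tfrac1{12}\Phi_{ijk}\Phi_{lmn}\Phi^{il}\Phi^{jm}\Phi^{kn}.
\end{equation}
In this formula the derivatives are taken at $0$, $(\Phi^{ij})=\Phi''(0)^{-1}$, and repeated indices are summed.

After integration against $\zeta e^{-i\mu h_1}$, the indices which are not aligned contribute $O(\mu^{-\infty})$. Only $x_1$ and possibly $x_2$ remain in \eqref{green}. Let $K,I$ refer to $x_1(\theta)$, and $\widetilde K,\widetilde I$ to $x_2(\theta)$. Using $1/\kappa_j=1/\kappa+O(\kappa^{-2})$ and bounding the remainders by \eqref{means}, we obtain
\begin{equation}\label{two}
\alpha\int_\Theta\frac{\zeta}{|K|^{1/2}}\Big(1+\frac I{i\kappa}\Big)+\widetilde\alpha\int_\Theta\frac{\zeta}{|\widetilde K|^{1/2}}\Big(1+\frac{\widetilde I}{i\kappa}\Big)=O(\kappa^{-3/2}).
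\end{equation}
The numbers $\alpha:=\epsilon_1\sum_j\overline z_j(x_1)$ and $\widetilde\alpha:=\epsilon_2\sum_je^{-i\kappa_j\ell}\overline z_j(x_2)$ do not depend on $\zeta$, and $|\alpha|\ge c$ by (H3).

If $x^0$ were not paired, the second term would be absent, and \eqref{two} would fail for a nonzero $\zeta\ge0$. So $x^0$ is paired. The same $\zeta$ shows that
$$-\widetilde\alpha/\alpha=\rho_0+\rho_1/(i\kappa)+O(\kappa^{-3/2})$$
for some constants $\rho_0>0$ and $\rho_1$. We substitute this in \eqref{two} for arbitrary $\zeta$, and identify the terms of order $1$ and $1/\kappa$. This gives $|\widetilde K/K|=\rho_0^2$ and $I-\widetilde I=\rho_1/\rho_0$ in $\Theta$. Assertion \eqref{claim} therefore follows from the next lemma.

\subsubsection{A lemma on parallel surfaces}

\begin{lemma}\label{parallel}
Consider a smooth surface patch with unit normal $\nu$ and curvature $K\neq0$. Let $\ell>0$ be such that $x\mapsto x-\ell\nu(x)$ is an immersion. Let $\widetilde K,\widetilde I$ refer to the image surface, both $I$ and $\widetilde I$ being defined by \eqref{I} with $\theta=\nu(x)$. If $K/\widetilde K$ and $I-\widetilde I$ are constant, then $K$ is locally constant.
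\end{lemma}

\begin{proof}
By scaling, we take $\ell=1$. Let $k_1,k_2$ be the eigenvalues of $d\nu$ and $t_i:=1-k_i$. Then $t_1t_2=K/\widetilde K=:q$ is a nonzero constant. Suppose that $\nabla K\neq0$ on some open set. That set is not totally umbilic. After shrinking it and labelling the curvatures suitably, $t:=t_1$ is smooth and nonconstant, and $D:=t^2-q>0$.

\medskip\noindent\emph{Computation of $I-\widetilde I$.} Fix a point. Let $G(p):=p\cdot\xi-\Phi(\xi)$, where $\nabla\Phi(\xi)=p$, be the Legendre transform of $\Phi$. Define $\widetilde G$ in the same way. The normal at the point with parameter $p$ is $(\theta+p)/\sqrt{1+|p|^2}$, and $\det G''=(1+|p|^2)^{-2}/K$. Hence, near $p=0$,
\begin{equation}\label{legendre}
\widetilde G=G+1-\sqrt{1+|p|^2},\qquad\det\widetilde G''=q\det G'' .
\end{equation}
In principal axes,
$$P:=G''(0)^{-1}=\operatorname{diag}(k_i),\qquad\widetilde P:=\widetilde G''(0)^{-1}=\operatorname{diag}(k_i/t_i).$$
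For symmetric matrices we set, with derivatives at $0$,
$$G_4(M,N):=G_{ijkl}M_{ij}N_{kl},\qquad[M,N,Z]:=G_{ijk}G_{lmn}M_{il}N_{jm}Z_{kn}.$$
The bracket is symmetric, and it is the same for $G$ and $\widetilde G$. Differentiating $\Phi''=(G'')^{-1}\circ\nabla\Phi$, we find
\begin{align*}
\Phi_{ijk}&=-G_{abc}P_{ai}P_{bj}P_{ck},\\
\Phi_{ijkl}&=\big(-G_{abcd}+P_{ef}(G_{abe}G_{fcd}+G_{ace}G_{fbd}+G_{ade}G_{fbc})\big)P_{ai}P_{bj}P_{ck}P_{dl}.
\end{align*}
So \eqref{I} becomes $8I=G_4(P,P)-\frac43[P,P,P]$, and likewise for $\widetilde I$.

Next we differentiate twice the logarithm of the modulus of the second identity in \eqref{legendre}. For every symmetric $Z$,
$$G_4(P,Z)-[P,P,Z]=\widetilde G_4(\widetilde P,Z)-[\widetilde P,\widetilde P,Z].$$
We take $Z=P+\widetilde P$ and obtain
$$
8(I-\widetilde I)=R+\tfrac13[\widetilde P-P,\widetilde P-P,\widetilde P-P],\qquad R:=(\widetilde G_4-G_4)(P,\widetilde P).
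$$
The quartic part of $\widetilde G-G$ is $|p|^4/8$, so that
$$
R=\tr P\,\tr\widetilde P+2\tr(P\widetilde P)=\frac{3k_1^2}{t_1}+\frac{3k_2^2}{t_2}+k_1k_2\Big(\frac1{t_1}+\frac1{t_2}\Big).
$$
As $k_1=1-t$ and $k_2=1-q/t$, $R=R(t)$ is a Laurent polynomial whose lowest term is $-q/t^2$.

Moreover $\widetilde P-P=\operatorname{diag}(k_i^2/t_i)$. If $\partial_1,\partial_2$ are the derivatives along the unit principal directions, then $\Phi_{iij}=\partial_jk_i$ (no summation). Using $t_1t_2=q$, we arrive at
\begin{equation}\label{difference}
8(I-\widetilde I)=R(t)+\frac13\sum_{i,j,l}\frac{\Phi_{ijl}^2}{t_it_jt_l}=R(t)+\frac43\sum_{j=1}^2\frac{(\partial_jt)^2}{t^2\,t_j}.
\end{equation}

\medskip\noindent\emph{The Gauss and Codazzi equations.} Write the metric as $e_1^2ds_1^2+e_2^2ds_2^2$ in curvature line coordinates. The Codazzi equations are $\partial_{s_j}k_i=(k_j-k_i)\partial_{s_j}\log|e_i|$ for $i\ne j$. After a change of each variable separately, they give $e_1=D^{-1/2}$ and $e_2=tD^{-1/2}$. Let $\phi$ be a function of $t$ with $d\phi/dt=1/D$. Then $\partial_{s_1}e_2/e_1=-q\phi_{s_1}$ and $\partial_{s_2}e_1/e_2=-\phi_{s_2}$. The Gauss equation and \eqref{difference} become
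\begin{align}
q\phi_{s_1s_1}+\phi_{s_2s_2}&=Ke_1e_2=\frac{(1-t)(t-q)}{D}=:f(t),\label{gauss}\\
q\phi_{s_1}^2+\phi_{s_2}^2&=\frac{3qt^3}{4D^3}\big(8(I-\widetilde I)-R(t)\big)=:g(t).\label{eikonal}
\end{align}
Since $I-\widetilde I$ is constant, $f$ and $g$ are rational functions of $t$. They are regular at $t=0$, with $f(0)=1$ and $g(t)=-3t/(4q)+O(t^2)$.

\medskip\noindent\emph{Incompatibility.} We use the flat metric $q^{-1}ds_1^2+ds_2^2$, which may be indefinite, and denote its Laplacian by $\square$. A prime stands for $d/d\phi=D\,d/dt$. By \eqref{eikonal}, the nonzero vector $\nabla\phi$ is an eigenvector of the Hessian endomorphism $\mathcal H$ of $\phi$, with eigenvalue $g'/2$. By \eqref{gauss}, the other eigenvalue is $f-g'/2$. Bochner's identity
$$\tfrac12\square\langle\nabla\phi,\nabla\phi\rangle=\tr\mathcal H^2+\langle\nabla\phi,\nabla\square\phi\rangle$$
then reads
$$
\tfrac12(g''g+g'f)=\tfrac14(g')^2+(f-\tfrac12g')^2+f'g .
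$$
This relation between rational functions holds on an interval of values of $t$, hence also at $t=0$. There $g=0$, $g'=3/4$ and $f=1$, which gives $3/8=17/32$. This contradiction proves the lemma.
\end{proof}

\subsubsection{End of the proof}

By \eqref{claim} and continuity, $\nabla(K^2)=0$ on $\Gamma_1$. Thus $K$ is constant on the closed surface $\Gamma_1$, which is a sphere by Liebmann's theorem. Then \eqref{claim} shows that paired points are dense in $\Gamma_1$.

Consider the set of $(x,t)\in\Gamma_1\times[0,\infty)$ such that
$$[x,x-t\nu(x)]\subset\overline\Omega,\qquad x-t\nu(x)\in\Gamma,\qquad\nu(x-t\nu(x))=-\nu(x).$$
It is compact, and it is the graph of $\ell$ over the paired points. Hence every point of $\Gamma_1$ is paired, and $\ell$ is continuous. By the implicit function theorem, $\ell$ is smooth. Differentiating $x-\ell(x)\nu(x)\in\Gamma$ and taking the normal component, we get $d\ell=0$.

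The segments $[x,\widetilde x]$ therefore have a common length. They either cover the ball bounded by $\Gamma_1$, or fill a shell whose two boundary spheres lie in $\Gamma$. In each case $\Omega$ contains an open ball or shell whose boundary is in $\Gamma$. Being connected, $\Omega$ equals it. Proposition \ref{rigid} is proved.

\section{Proof of Theorems \ref{linear}, \ref{dimension} and \ref{nonlinear}}\label{s2}

\subsection{Observability and control of the linearized system}

We use the Lebeau--Robbiano argument in the telescoping form of \cite{M}. Let $\gamma:=2m/(m+1)\in(1,2)$, $U\in\cN^\perp$ and $U(t):=e^{-tS^2}U$. For large $k$, put $\tau:=5k^{\gamma-2}\ge2/k$. The part of $U(\tau/2)$ orthogonal to $E_k$ has squared norm at most $e^{-\tau k^2}\|U\|^2$. Applying Proposition \ref{low} to the other part, we get
$$
e^{-k^\gamma}\|U(\tau)\|^2\le2\int_0^\tau\|BU(t)\|^2dt+3e^{-5k^\gamma}\|U\|^2\le2\int_0^\tau\|BU(t)\|^2dt+e^{-(2k)^\gamma}\|U\|^2 .
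$$
Set $T(k):=5k^{\gamma-2}/(1-2^{\gamma-2})$, so that $T(k)-T(2k)=\tau$. After a translation in time,
$$
e^{-k^\gamma}\|U(T(k))\|^2-e^{-(2k)^\gamma}\|U(T(2k))\|^2\le2\int_{T(2k)}^{T(k)}\|BU(t)\|^2dt .
$$
We add these inequalities for $k,2k,4k,\dots$, and note that $k^\gamma=C\,T(k)^{-m}$. Since $e^{-tA}=e^{\lambda_0t}e^{-tS^2}$, we obtain
\begin{equation}\label{obs}
\|e^{-TA}U\|^2\le Ce^{C/T^m}\int_0^T\|Be^{-tA}U\|^2dt,\qquad U\in\cN^\perp,
\end{equation}
first for small $T$, and then for all $T\le1$ by enlarging $C$.

The linearized system is $Y'+AY=(\mathcal P(\mathbf 1_{\cO}u),0)$. Its right-hand side is orthogonal to $\cN$ for every $u$. The projection of $Y$ on $\cN$ therefore evolves freely. As $e^{-TA}$ is injective, this proves Theorem \ref{linear}(b). For $u=(u_1,u_2,0)$, the right-hand side is $B^*(u_1,u_2)$. Part (a) for $T\le1$ thus follows from \eqref{obs} by the usual duality in $\cN^\perp$. For larger $T$ we extend the control by zero. The last assertion of the theorem is (a) applied to the projection of $Y_0$ on $\cN^\perp$.

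\subsection{The size of the obstruction}

Assume that $\dim\cN=\infty$. Neumann eigenspaces have finite dimension, so there are solutions of \eqref{schiffer} with $\|z\|=1$ and $\kappa\to\infty$. Each one, taken alone, satisfies (H1) and (H2). Lemma \ref{rellich} gives (H3) along a subsequence. By Proposition \ref{rigid}, $\Omega$ is a ball or a shell.

In these domains, the range of the projection \eqref{average} is spanned by eigenvectors with zero velocity, so it lies in $\cN$. Conversely, a Schiffer eigenfunction has the same Cauchy data on $\Gamma$ as its rotations. It is therefore radial. This proves Theorem \ref{dimension}.

\subsection{The nonlinear system}

For Theorem \ref{nonlinear}(a) we use a time iteration, a form of the source term method \cite{LTT} (see also \cite{HS}). We may assume $T\le1$. Divide $[0,T)$ into consecutive intervals of lengths $T_j:=\frac T5(\frac45)^j$, $j\ge0$. On each of them we apply to \eqref{system} the control which drives the current state to zero for the linearized system, as given by Theorem \ref{linear} with $m=2$.

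Let $\varepsilon_j$ be the $X_1$ norm of the state at the start of the $j$-th interval. Let $\eta_j$ be the sum of $\varepsilon_j$ and the norm of the control on that interval, and put $\varrho:=25/16$. By Theorem \ref{linear} and Lemma \ref{small}, there is $M=M(T)$ such that
$$
\eta_j\le e^{M\varrho^j}\varepsilon_j,\qquad\text{and}\qquad\varepsilon_{j+1}\le e^{M\varrho^j}\varepsilon_j^2\quad\text{if }\eta_j\le\delta_0 .
$$
Set $d_j:=e^{3M\varrho^j}\varepsilon_j\ge\eta_j$. Since $3\varrho+1<6$, we have $d_{j+1}\le d_j^2$ as long as $d_j\le\delta_0$. If $d_0\le\min(\delta_0,1/2)$, it follows that $d_j\le2^{-j}d_0$ for all $j$. The pieces then form a strong solution on $(0,T)$ which vanishes at $T$, and $\|u\|_{L^2(Q)}\le2e^{3M}\|Y_0\|_{X_1}$.

For (b), let $Y_0=(0,\varepsilon\nabla z)$ and suppose that $u$ drives it to zero. We may assume that $\|Y_0\|_{X_1}+\|u\|_{L^2(Q)}\le\delta_0$, since otherwise the claim is clear for small $\varepsilon$. The linearized solution with the same data has norm at least $c\varepsilon$ at time $T$, because its projection on $\cN$ is $e^{-TA}Y_0$. Lemma \ref{small} gives $c\varepsilon\le C(\varepsilon+\|u\|_{L^2(Q)})^2$, and the conclusion follows.

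\appendix
\section{Auxiliary results}

\begin{lemma}\label{standard}
(a) For $k\ge1$, one has $\dim E_k\le Ck^3$. For $U\in E_k$ and $n\ge0$,
$$\|U\|_{H^n(\Omega)}\le C_nk^n\|U\|,\qquad\|U\|_{C^n(\overline\Omega)}\le C_nk^{n+2}\|U\|.$$

\noindent(b) The eigenvectors of $A$ with zero velocity are the pairs $(0,\nabla z)$, where $z$ is a Schiffer eigenfunction. Moreover, $\Pi e^{-tA}Y_0=0$ on $(0,T)$ if and only if $Y_0\in\cN$.
\end{lemma}

\begin{proof}
The norm $\|SU\|$ is equivalent to the $H^1$ norm on $X_1$. The bound on the dimension follows by min-max comparison with the Dirichlet Laplacian. The coupling terms are of first order, so elliptic regularity for the Stokes and Lam\'e systems gives $\|U\|_{H^{n+2}}\le C_n(\|AU\|_{H^n}+\|U\|)$. Induction and the embedding $H^2\subset C^0$ complete the proof of (a).

If $A(0,\psi)=\lambda(0,\psi)$ with $\psi\ne0$, then $\nabla\times\psi=0$. Hence $-\Delta\psi=-\nabla(\nabla\cdot\psi)=\kappa^2\psi$, where $\kappa^2=(\lambda-a_4)/(a_2+a_3)$. This number is positive because $\psi\in H^1_0$. The function $z:=-\kappa^{-2}\nabla\cdot\psi$ satisfies $\nabla z=\psi$ and solves \eqref{schiffer}. The converse is immediate. Finally, by analyticity in time and uniqueness for Dirichlet series, $\Pi e^{-tA}Y_0$ vanishes on $(0,T)$ exactly when each spectral component of $Y_0$ has zero velocity.
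\end{proof}

The quadratic terms of \eqref{system} vanish with $y$, so (b) also describes the nonlinear trajectories with zero velocity.

\begin{lemma}\label{rellich}
There is $C=C(\Omega)$ such that, for real $z\in C^\infty(\overline\Omega)$ and $\kappa\ge1$,
$$
\kappa^2\|z\|^2\le C\big(\|\Delta z+\kappa^2z\|\,\|z\|_{H^1}+\kappa^2\|z\|^2_{L^2(\Gamma)}+\|\nabla z\|^2_{L^2(\Gamma)}\big).
$$
\end{lemma}

\begin{proof}
With $w:=x\cdot\nabla z+z/2$, this follows from Rellich's identity
\[
\kappa^2\|z\|^2=-\int_\Omega(\Delta z+\kappa^2z)w+\int_\Gamma\Big(w\,\partial_\nu z+\frac{x\cdot\nu}2\big(\kappa^2z^2-|\nabla z|^2\big)\Big).\qedhere
\]
\end{proof}

A \emph{strong solution} on $(0,\tau)$ is a solution in
$$Z_\tau:=L^2(0,\tau;D(A))\cap H^1(0,\tau;X)\cap C([0,\tau];X_1).$$

\begin{lemma}\label{small}
Given $T>0$, there are $\delta_0,C>0$ with the following property. If $\tau\le T$ and
$$\eta:=\|Y_0\|_{X_1}+\|u\|_{L^2((0,\tau)\times\Omega)}\le\delta_0,$$
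then \eqref{system} has a unique strong solution $Y$ on $(0,\tau)$. It satisfies $\|Y\|_{Z_\tau}\le C\eta$ and $\|Y-Y_{\rm lin}\|_{Z_\tau}\le C\eta^2$, where $Y_{\rm lin}$ solves the linearized system with the same data.
\end{lemma}

\begin{proof}
Extending $u$ by zero, we may take $\tau=T$. The operator $A$ has maximal $L^2$ regularity, and $\|(y\cdot\nabla)w\|\le C\|y\|_{H^1}\|w\|_{H^2}$. The quadratic terms thus come from a bounded bilinear map $Z_T\times Z_T\to L^2(0,T;X)$, and the contraction principle gives existence and both bounds. Uniqueness follows from the usual energy estimate for the difference of two strong solutions.
\end{proof}

\end{document}
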